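\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Convergence Rate of a Huber Penalty Method
for Linearly Constrained Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the incremental penalty method of Nedi\'c and Tatarenko for
minimizing a smooth strongly convex function under many linear inequalities.
We derive its mean-square convergence rate from a sign comparison between each
penalty gradient and a Lagrange multiplier, followed by a scalar induction. The
proof needs no penalized minimizers, no function values, no projections on the
feasible set, and no Hoffman bound. The rate, as originally stated, fails when
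the stepsizes are too small. We identify these cases exactly and prove the rate
in all the others.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\text{minimize}   && f(x)\\
&\text{subject to} && \la a_i,x\ra-b_i\le0,\quad i=1,\ldots,m,
\end{aligned}
\end{equation}
where $f:\R^n\to\R$ is smooth and $\mu$-strongly convex. When $m$ is large, it
is attractive to look at only one constraint per iteration.

Nedi\'c and Tatarenko~\cite{NT20} do so by taking a gradient step on the sum of
$f$ and a Huber penalty for one random constraint. The penalty has weight
$\gamma_k$ and smoothing width $\delta_k$, and the stepsize is $s_k$, where
\begin{equation}\label{eq:param}
\gamma_k=k^{g},\quad \delta_k=k^{-d},\quad s_k=k^{-s},\qquad g,d,s>0.
\end{equation}
Their main result \cite[Proposition~1]{NT20} states that, for $d\ge g$, the
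iterates $x_k$ and the solution $x^*$ satisfy
\begin{equation}\label{eq:claim}
\begin{gathered}
\E\|x_k-x^*\|^2=O(k^{-\tau}),\\
\tau=\min\{s-2g,\ 2-2s+2g,\ d-g\}.
\end{gathered}
\end{equation}
The choice $s=1$, $g=\frac14$, $d\ge\frac34$ gives $\tau=\frac12$. Their proof
tracks the minimizers of the penalized problems. It shows that these points are
bounded, estimates their distance to $x^*$ by Hoffman's error bound, estimates
their drift between iterations, and then applies Chung's lemma~\cite{Chung}.

The closest later work is~\cite{NT23}, by the same authors. It covers nonsmooth
and merely convex objectives, and in the strongly convex case it obtains the
rate $O(\ln^\epsilon k/k)$ for weighted averages with other parameter choices.
Its basic relation \cite[Lemma~5]{NT23} compares the iterates with a fixed
feasible point, an idea that we adopt. That relation contains an objective gap
and the distance to the sampled half-space. Balancing the two requires
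projections of the iterates on the feasible set, bounds on the subgradients at
those projections, and again Hoffman's bound.

Lagrange multipliers offer another route. It is classical that a hinge penalty
is exact once its weight exceeds the multipliers~\cite{HM}. Li, Grigas, and
Atamt\"urk \cite[Lemma~2.3]{LGA} use this threshold in place of a Hoffman
constant for a nested softplus method, whose analysis follows the path of
penalized minimizers. Multipliers also underlie the analysis of the double-loop
quadratic penalty method in~\cite{Fercoq}.

Here we apply the multiplier threshold directly to the sampled gradient. We
write the search direction as a sampled gradient of the Lagrangian plus a
remainder, and observe that the remainder has a favorable sign outside a slab
of width $O(\delta_k)$. This observation (Lemma~\ref{lem:sign}) replaces all of
the penalty estimates above. What is left is the usual computation for the
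stochastic gradient method, given in Section~\ref{sec:rate}. It also shows that
the term $2-2s+2g$ is unnecessary for $s<1$.

The statement~\eqref{eq:claim} needs a correction: it is false if $s=1$ and
$\tau>2\mu$, and if $s>1$ and $\tau>0$. We prove it for all other values of
$(\mu,s,g,d)$. The short proof covers all of them except the equality case
$s=1$, $\tau=2\mu$. Section~\ref{sec:range}, on which the short proof does not
depend, gives the counterexample and settles the equality case with one more
lemma.

\section{Problem formulation and the penalty gradients}
As in~\cite{NT20}, problem~\eqref{eq:problem} is feasible, every $a_i$ is
nonzero, $f$ is strongly convex with constant $\mu>0$, and $\nabla f$ is
Lipschitz with constant $L_f$. Thus the solution $x^*$ exists and is unique,
and for all $x$,
\begin{equation}\label{eq:f}
\begin{aligned}
\la\nabla f(x)-\nabla f(x^*),x-x^*\ra&\ge\mu\|x-x^*\|^2,\\
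\|\nabla f(x)-\nabla f(x^*)\|&\le L_f\|x-x^*\|.
\end{aligned}
\end{equation}
We write
\[
r_i(x)=\la a_i,x\ra-b_i,\quad e_i=\frac{a_i}{\|a_i\|},\quad
\alpha=\min_i\|a_i\|.
\]
For $\delta>0$, the penalty for the $i$th constraint is
$p_\delta(r_i(x))/\|a_i\|$, where
\[
p_\delta(r)=\begin{cases}
0&\text{if } r<-\delta,\\
(r+\delta)^2/(4\delta)&\text{if } |r|\le\delta,\\
r&\text{if } r>\delta.
\end{cases}
\]
Its gradient is $p'_\delta(r_i(x))\,e_i$. All we use about $p'_\delta$ is that
it takes values in $[0,1]$, equals $0$ on $(-\infty,-\delta]$, and equals $1$
on $[\delta,\infty)$.

For linear constraints, the Karush--Kuhn--Tucker conditions hold at a minimizer
without any further qualification \cite[Chapter~3]{Bertsekas}. After rescaling,
they provide $\lambda_1,\ldots,\lambda_m\ge0$ such that
\begin{equation}\label{eq:kkt}
\nabla f(x^*)+\frac1m\sum_{i=1}^m\lambda_ie_i=0,\qquad
\lambda_i\,r_i(x^*)=0\ \ \forall i.
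\end{equation}
Let $\Lambda=\max_i\lambda_i$, so that $\|\nabla f(x^*)\|\le\Lambda$. The
following lemma compares the slope of a penalty with its multiplier.

\begin{lem}\label{lem:sign}
Let $\gamma\ge\Lambda$ and $\delta>0$. Given $i$ and $x$, put
$\xi=\gamma p'_\delta(r_i(x))-\lambda_i$ and $\rho=\la e_i,x-x^*\ra$. Then
$\xi\rho\ge0$ if $|\rho|\ge\delta/\alpha$, and in all cases
\[
\xi\rho\ge-\gamma\delta/\alpha.
\]
\end{lem}
\begin{proof}
We have $r_i(x)=r_i(x^*)+\|a_i\|\rho$ and $r_i(x^*)\le0$. If
$\rho\le-\delta/\alpha$, then $r_i(x)\le-\delta$, so $\xi=-\lambda_i\le0$. If
$\rho\ge\delta/\alpha$, then either $\lambda_i=0$, so that $\xi\ge0$, or
$r_i(x^*)=0$, so that $r_i(x)\ge\delta$ and $\xi=\gamma-\lambda_i\ge0$. If
$|\rho|<\delta/\alpha$, the bound holds because $\xi$ is a difference of two
numbers in $[0,\gamma]$.
\end{proof}

\section{Convergence rate of the incremental method}\label{sec:rate}
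Starting from a given $x_1\in\R^n$, the method of~\cite{NT20} is
\begin{equation}\label{eq:method}
\begin{gathered}
x_{k+1}=x_k-s_kG_k,\\
G_k=\nabla f(x_k)+\gamma_k\,p'_{\delta_k}(r_{i_k}(x_k))\,e_{i_k},
\end{gathered}
\end{equation}
where the indices $i_k$ are independent and uniform on $\{1,\ldots,m\}$. Let
$z_k=x_k-x^*$ and $u_k=\E\|z_k\|^2$. Each $x_k$ takes finitely many values, so
all expectations are finite. We first estimate the effect of one step.

\begin{lem}\label{lem:step}
If $\gamma_k\ge\Lambda$, then
\[
u_{k+1}\le(1-2\mu s_k+2L_f^2s_k^2)\,u_k
+\frac{2s_k\gamma_k\delta_k}{\alpha}+8s_k^2\gamma_k^2.
\]
\end{lem}
\begin{proof}
With $\xi_k=\gamma_kp'_{\delta_k}(r_{i_k}(x_k))-\lambda_{i_k}$, we have
\begin{equation}\label{eq:split}
G_k=D_k+\xi_ke_{i_k},\qquad D_k=\nabla f(x_k)+\lambda_{i_k}e_{i_k}.
\end{equation}
By~\eqref{eq:kkt}, $\E[D_k\mid x_k]=\nabla f(x_k)-\nabla f(x^*)$, so
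\eqref{eq:f} gives
\begin{equation}\label{eq:drift}
\E\la D_k,z_k\ra\ge\mu u_k.
\end{equation}
By Lemma~\ref{lem:sign}, $\xi_k\la e_{i_k},z_k\ra\ge-\gamma_k\delta_k/\alpha$.
Finally, $\|\nabla f(x^*)\|\le\gamma_k$ gives
\begin{equation}\label{eq:size}
\|G_k\|\le L_f\|z_k\|+2\gamma_k,
\end{equation}
whence $\E\|G_k\|^2\le2L_f^2u_k+8\gamma_k^2$. Substitute these three bounds in
$u_{k+1}=u_k-2s_k\E\la G_k,z_k\ra+s_k^2\E\|G_k\|^2$.
\end{proof}

The rate now follows by the standard induction behind Chung's
lemma~\cite{Chung}. With $t_+=\max\{t,0\}$, it uses Bernoulli's inequality in
the form
\begin{equation}\label{eq:bern}
(1-t_+/k)\,k^{-t}\le(k+1)^{-t}\qquad(t\in\R,\ k\ge1).
\end{equation}

\begin{prop}\label{prop:main}
Consider method~\eqref{eq:method} with the parameters~\eqref{eq:param}. Let
$t\le\min\{s-2g,\,d-g\}$, and suppose that one of the following holds:
\[
\text{(a) } s<1;\qquad \text{(b) } s=1\text{ and }t<2\mu;\qquad
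\text{(c) } t\le0.
\]
Then $\E\|x_k-x^*\|^2=O(k^{-t})$.
\end{prop}
\begin{proof}
In each case, $t_+/(ks_k)$ has a limit smaller than $2\mu$. Since $s_k\to0$ and
$\gamma_k\to\infty$, there are $c>0$ and $k_0$ such that, for $k\ge k_0$, we
have $\gamma_k\ge\Lambda$ and
\[
0\le1-2\mu s_k+2L_f^2s_k^2\le1-t_+/k-cs_k.
\]
Both $\gamma_k\delta_k$ and $s_k\gamma_k^2$ are at most $k^{-t}$. Put
$C=8+2/\alpha$, and choose $M\ge C/c$ with $u_{k_0}\le Mk_0^{-t}$. If
$k\ge k_0$ and $u_k\le Mk^{-t}$, then Lemma~\ref{lem:step} and~\eqref{eq:bern}
give
\begin{align*}
u_{k+1}&\le(1-t_+/k-cs_k)Mk^{-t}+Cs_kk^{-t}\\
&\le(1-t_+/k)Mk^{-t}\le M(k+1)^{-t}.\qedhere
\end{align*}
\end{proof}

Taking $t=\tau$ proves~\eqref{eq:claim} in cases (a)--(c). In particular,
$s=1$, $g=\frac14$, $d\ge\frac34$ gives the rate $O(1/\sqrt k)$ when
$\mu>\frac14$. The choice $s=\frac34$, $g=\frac18$, $d\ge\frac58$ gives the
same rate for \emph{every} $\mu>0$. More generally, any exponent $t\in(0,1)$ is
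attained for every $\mu>0$ with $g=(1-t)/4$, $s=t+2g$, and $d=t+g$.

\section{Exact range of the parameters}\label{sec:range}
Three cases of~\eqref{eq:claim} remain: $s>1$ with $\tau>0$; $s=1$ with
$\tau>2\mu$; and $s=1$ with $\tau=2\mu$.

In the first two, the bound is false. This is the known sensitivity of gradient
methods to small stepsizes, and we adapt the example in
\cite[Section~2.1]{NJLS}. Minimize $f(x)=\nu x^2/2$ on $\R$ subject to $x\le2$
and $-x\le2$, where $\nu\ge\mu$ and $\nu\ne j^s$ for all integers $j\ge1$. Then
$x^*=0$, and the penalty gradients vanish on $[-1,1]$ because $\delta_k\le1$.
The products $\pi_k=\prod_{j<k}(1-\nu j^{-s})$ are nonzero and bounded. Hence,
for a small enough $x_1\ne0$, we have $x_k=\pi_kx_1$ for all $k$. If $s>1$,
then $\pi_k$ has a nonzero limit, so \eqref{eq:claim} fails for $\tau>0$. If
$s=1$, then $x_k^2$ is of exact order $k^{-2\nu}$, so \eqref{eq:claim} fails
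for $\tau>2\mu$ once we choose $\nu<\tau/2$.\footnote{In the arXiv version
of~\cite{NT20}, Chung's lemma is quoted without the condition $a>t$ that it
needs when $s=1$. Also, in the proof of Proposition~1 there, the factor
$\gamma_k^2/s_k=k^{s+2g}$ is entered as $k^{s-2g}$. With the sign restored,
that argument has $2-2s-2g$ in place of $2-2s+2g$, and it gives no decay at
$s=1$.}

In the third case, the bound is true. Lemma~\ref{lem:step} alone can lose a
factor $\ln k$ there, which we avoid by slightly modifying the squared norm.
The modification is in the spirit of the constructions for polyhedral Skorokhod
problems~\cite{DI,KV} and of the induction on dimension in the perceptron
boundedness theorem~\cite{BL}. Let $\mathcal S$ be the finite family of
subspaces spanned by subsets of $\{e_1,\ldots,e_m\}$, including $\{0\}$, and
let $P_S$ be the orthogonal projection on $S$.

\begin{lem}\label{lem:sub}
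There are constants $c_S\ge0$, $S\in\mathcal S$, with $c_{\{0\}}=0$ and the
following property. If $z\in\R^n$, $\varepsilon>0$, and $S$ attains the maximum
in
\[
V_\varepsilon(z)=\max_{S\in\mathcal S}
\big\{\|z-P_Sz\|^2+c_S\varepsilon^2\big\},
\]
then $\|P_Sz\|^2\le c_S\varepsilon^2$, and
$|\la e_i,z\ra|>\varepsilon+\|P_Sz\|$ for every $e_i\notin S$.
\end{lem}
\begin{proof}
We define $c_T$ by induction on $\dim T$. There are finitely many ways to write
$T=S+\R e_i$ with $S\in\mathcal S$ and $e_i\notin S$. For each of them, the set
\[
\{y\in T:\ \|P_Sy\|^2\le c_S,\ |\la e_i,y\ra|\le1+\sqrt{c_S}\}
\]
is bounded, since the linear map $y\mapsto(P_Sy,\la e_i,y\ra)$ is injective on
$T$. Choose $c_T>c_S+\|y\|^2$ for all such $S$, $i$, and $y$.

By scaling, we may take $\varepsilon=1$. Then $S$ maximizes
$c_S-\|P_Sz\|^2$, and comparison with $\{0\}$ proves the first claim. If the
second claim failed for some $e_i\notin S$, then, with $T=S+\R e_i$, the vector
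$y=P_Tz$ would lie in the set above. This gives $c_T-\|P_Tz\|^2>c_S$, which
contradicts the choice of $S$.
\end{proof}

The next proposition includes the case $s=1$, $\tau=2\mu$.

\begin{prop}\label{prop:end}
Consider method~\eqref{eq:method} with the parameters~\eqref{eq:param}. If
$s=1$ and $2\mu\le\min\{1-2g,\,d-g\}$, then $\E\|x_k-x^*\|^2=O(k^{-2\mu})$.
\end{prop}
\begin{proof}
Throughout, $k$ is large and all constants are deterministic.
By~\eqref{eq:f}, the squared norm of $z_k-s_k(\nabla f(x_k)-\nabla f(x^*))$ is
at most $(1-2\mu s_k+L_f^2s_k^2)\|z_k\|^2$. Hence
\[
\|z_{k+1}\|\le(1-\mu s_k/2)\|z_k\|+2s_k\gamma_k.
\]
Since $\gamma_k$ increases, induction gives $\|z_k\|\le B\gamma_k$ for some
$B\ge4/\mu$. Put $\varepsilon_k=(L_fB+2)s_k\gamma_k+\delta_k/\alpha$. This
sequence decreases and is $O(k^{-2\mu-g})$, and by~\eqref{eq:size},
\begin{equation}\label{eq:jump}
\|z_{k+1}-z_k\|\le\varepsilon_k-\delta_k/\alpha.
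\end{equation}

Let $S$ attain the maximum in $V_{\varepsilon_k}(z_{k+1})$, and put
$w=z_{k+1}-P_Sz_{k+1}$. By Lemma~\ref{lem:sub} and~\eqref{eq:jump},
$\|w-z_k\|=O(\varepsilon_k)$. We claim that $\xi_k\la e_{i_k},w\ra\ge0$. If
$e_{i_k}\in S$, the inner product is zero. Otherwise, Lemma~\ref{lem:sub}
and~\eqref{eq:jump} show that $\la e_{i_k},w\ra$ and $\la e_{i_k},z_k\ra$ both
have the sign of $\la e_{i_k},z_{k+1}\ra$, and that
$|\la e_{i_k},z_k\ra|\ge\delta_k/\alpha$. The claim then follows from
Lemma~\ref{lem:sign}.

The convex function $z\mapsto\|z-P_Sz\|^2$ has gradient $2w$ at $z_{k+1}$.
Using this, then \eqref{eq:split} and the claim, we obtain
\begin{align*}
V_{\varepsilon_k}(z_k)&\ge V_{\varepsilon_k}(z_{k+1})+2s_k\la G_k,w\ra\\
&\ge V_{\varepsilon_{k+1}}(z_{k+1})+2s_k\la D_k,w\ra.
\end{align*}
By Proposition~\ref{prop:main} with $t=0$, we have
$\E\|D_k\|\le L_f\sqrt{u_k}+2\Lambda=O(1)$. So \eqref{eq:drift} gives
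$\E\la D_k,w\ra\ge\mu u_k-O(\varepsilon_k)$. The numbers
$v_k=\E V_{\varepsilon_k}(z_k)$ satisfy
$u_k\le v_k\le u_k+O(\varepsilon_k^2)$, and therefore
\[
v_{k+1}\le(1-2\mu/k)\,v_k+O(k^{-1-2\mu-g}).
\]
By~\eqref{eq:bern}, $(k+1)^{2\mu}v_{k+1}\le k^{2\mu}v_k+O(k^{-1-g})$. The error
terms are summable, so $k^{2\mu}v_k$ is bounded.
\end{proof}

\section{Conclusion}
Once the penalty weight exceeds the multipliers, a step of the Huber penalty
method is a stochastic gradient step on the Lagrangian, plus a term whose sign
is favorable outside a thin slab. This yields the convergence rate through one
recursion for $\E\|x_k-x^*\|^2$. The bound~\eqref{eq:claim} holds for all
problems with strong convexity constant $\mu$ exactly when $s<1$, or $s=1$ and
$\tau\le2\mu$, or $\tau\le0$. In particular, the parameters $s=1$, $g=\frac14$,
$d\ge\frac34$ guarantee the rate $O(1/\sqrt k)$ exactly when $\mu\ge\frac14$,
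while $s=\frac34$, $g=\frac18$, $d\ge\frac58$ guarantee it for every $\mu>0$.

\end{document}
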